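# A Sharp Entropy-Gap Inequality and Finite-Sample Rates for Causal Inference under the Additive Noise Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Entropy-based methods infer the direction of a model $Y=f(X)+\eta$ from the gap between an anticausal and a causal score. For bounded $f$ and a smooth positive noise density, we prove that this gap is at least a constant times the fourth central moment of $f(X)$, unless the noise is Gaussian, log-gamma or logit-beta. The constant does not depend on the law or dimension of the cause, on the regularity of either regression function, or on the tails of the noise. We also determine the worst-case gap for the three exceptional families. These results yield finite-sample rates for entropy-based inference and the optimal sample size for orienting an effect of given variance.

## 1 Introduction

Conditional independences cannot separate $X\to Y$ from $Y\to X$. The Additive Noise Model breaks the symmetry by postulating $Y=f(X)+\eta$ with $\eta$ independent of $X$.

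A first line of work asked when such a model can also hold backwards (Shimizu et al., 2006; Hoyer et al., 2009). Zhang and Hyvärinen (2009) showed, under differentiability and nondegeneracy conditions, that a scalar model is reversible only if its noise lies in one of three families. Peters et al. (2014) extended identifiability to networks.

A second line of work concerns estimation. Kpotufe et al. (2014) proved consistency of procedures that compare entropies of residuals. Related results are due to Bühlmann et al. (2014), Nowzohour and Bühlmann (2016) and Mooij et al. (2016). Tests based on fitted residuals are studied by Wornbard et al. (2026) and Prakash et al. (2026).

Kpotufe et al. left three questions open.

- Are finite-sample rates possible? They doubted it, since the anticausal regression function may be irregular.
- What is the role of the tails of the noise? They expected lighter tails to help.
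- Does the theory extend to vectors and to networks, where conditioning alters the law of the cause?

Each question involves the *gap* between the two population scores, which the estimation error must fall below. Quantitative guarantees usually take the size of this gap as an assumption. The closest work is that of Jakobsen et al. (2022). They reduce the gap of a tree to local quantities and give more explicit bounds in special cases, such as a vanishing anticausal regression function. We know of no general lower bound in terms of the strength of the causal effect. We prove such a bound, show that its order is optimal, and apply it to the three questions.

### 1.1 Entropy-Based Inference

The methods considered here regress each variable on the other. They score each direction by the entropy of the input plus the entropy of the residual, and prefer the smaller score. Details are in Section 3.

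### 1.2 Towards Rates: Main Difficulties

Classical identifiability proofs differentiate the log-density three times. A small gap gives no control of derivatives, so these proofs do not tolerate error. Compactness is not directly available either, because the law of the cause and both regression functions are arbitrary.

Identifiability alone is also insufficient. With Gaussian noise, every bounded nonconstant mechanism is identifiable. We show that its gap can nevertheless be exponentially small in $1/\operatorname{Var}f(X)$.

## 2 Preliminaries

### 2.1 Setup and Notation

We write $H$, $I$, $\mathrm{KL}$ and $\mathrm{TV}$ for differential entropy, mutual information, Kullback–Leibler divergence and total variation distance. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants that depend only on the noise density $q$, the bound $B$ below and, where it appears, the class parameter $K$. The same holds for the positive constants $c,C$.

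**Assumption 1 (Model).** The cause $X\in\mathbb R^d$ has a density $p_X$, the function $f:\mathbb R^d\to[-B,B]$ is measurable, and $Y=f(X)+\eta$. The noise $\eta$ is independent of $X$ and has a positive density $q\in C^3(\mathbb R)$. We put $\ell=\log q$.

**Definition 1.** The density $q$ is *exceptional* if, after an affine change of variable and for some $\alpha,\alpha'>0$, it is proportional to
$$e^{-t^2/2}\ \text{(Gaussian)},\qquad e^{\alpha t-e^t}\ \text{(log-gamma)},\qquad\text{or}\qquad \frac{e^{\alpha t}}{(1+e^t)^{\alpha+\alpha'}}\ \text{(logit-beta)}.$$

These are the three families of Zhang and Hyvärinen (2009).

**Lemma 1.** If $q$ is not exceptional, then $1,\ell',\ell'',(\ell')^2$ are linearly independent.

*Proof.* The function $u=\ell'$ is continuous and nonconstant, so $1,u,u^2$ are independent. A dependence therefore reads $u'=c_2u^2+c_1u+c_0$ on $\mathbb R$. If $c_2=0$, then $u$ is affine or is a constant plus an exponential. If $c_2\ne0$, a nonconstant solution that does not blow up lies between two real roots, and is a logistic curve. Integrability of $e^\ell$ leaves the three families. ∎

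## 3 Causal Inference Procedures

### 3.1 Main Intuition

For a measurable $g:\mathbb R\to\mathbb R^d$, define the gap
$$\Delta(g)=I\big(X-g(Y);Y\big).$$

**Lemma 2** (Kpotufe et al., 2014). Whenever the entropies are finite,
$$H(Y)+H(X-g(Y))-H(X)-H(\eta)=\Delta(g).$$

*Proof.* Both $H(X)+H(\eta)$ and $H(Y)+H(X-g(Y)\mid Y)$ equal $H(X,Y)$. ∎

Mutual information is the least divergence to a product law. Hence $\inf_g\Delta(g)$ is the divergence from $P_{X,Y}$ to the set of all backward additive noise models.

A small gap means that the laws of $X$ given $Y=y$ are nearly translates of one another. Our proof uses three properties of translations: they commute, they are unitary on $L^2$, and they preserve positivity. None involves smoothness or dimension.

### 3.2 Meta-Algorithm

For real $X$ we analyze the following instance of the decoupled procedure of Kpotufe et al. Take $2n$ observations and a threshold $\tau_n>0$, and partition $\mathbb R$ into bins of width $h=n^{-1/3}$.

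> On the first half of the sample, let $f_n$ be the average of $Y$ in each $X$-bin, clipped to $[-B,B]$ and set to zero on empty bins. Let $g_n$ be *any* fit of $X$ on $Y$ from this half with $|g_n|\le K$.
>
> On the second half, estimate entropies by $H_n=-\sum_j\hat p_j\log(\hat p_j/h)$, where $\hat p_j$ are the bin frequencies. Decide $X\to Y$ if
> $$H_n(X)+H_n(Y-f_n(X))+\tau_n\le H_n(Y)+H_n(X-g_n(Y)).$$
> Decide $Y\to X$ if this holds with the two scores exchanged, and otherwise abstain.

## 4 Technical Overview of Results

The main result, Theorem 1, states that for non-exceptional noise
$$\Delta(g)\ \ge\ c\,\mathbb E\big(f(X)-\mathbb Ef(X)\big)^4\qquad\text{for every }g .$$
Because $g$ is arbitrary, the anticausal regression need not converge. This removes the obstacle to finite-sample rates (Theorem 3). Because the law of $X$ is arbitrary, the inequality survives conditioning, which gives a bound for networks of any size (Corollary 1).

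Theorems 2 and 4 describe the worst case over models with $\operatorname{Var}f(X)\ge v$, for small $v$ and under mild moment conditions. The last column refers to a Lipschitz class of scalar models.

| Noise | Smallest gap | Sample size needed |
|---|---|---|
| not exceptional | $\asymp v^2$ | $\asymp v^{-2}$ |
| Gaussian, log-gamma | $e^{-\Theta(1/v)}$ | at least $e^{c/\sqrt v}$ |
| logit-beta | $0$ | infinite |

In this worst-case sense, tail weight does not govern the rate. Student noise with finite variance belongs to the first row. So does $q\propto\exp(-(1+t^2)^{\gamma/2})$ for every $\gamma>0$ except $\gamma=2$.

## 5 Analysis

### 5.1 The Gap Inequality

**Theorem 1 (Gap inequality).** Let $q$ be non-exceptional and $B>0$. There is $c=c(q,B)>0$ such that, for every $d$, every model satisfying Assumption 1 and every measurable $g$,
$$\Delta(g)\ \ge\ c\,\mathbb E\big(f(X)-\mathbb Ef(X)\big)^4\ \ge\ c\,\big(\operatorname{Var}f(X)\big)^2 .$$
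Moreover, there is $T_0=T_0(q,B)$ such that the same bound holds for every noise density that agrees with $q$ on $[-T_0,T_0]$.

Some bound on $f$ is necessary. If $f(X)$ equals $R$ with probability $R^{-2}$ and is zero otherwise, then $\operatorname{Var}f(X)\to1$ and $\Delta(0)=I(X;Y)\to0$ as $R\to\infty$.

The proof examines finitely many values of $Y$. Given points $y_0,y_1,\dots$, define
$$F_i(w)=\ell(y_i-w)-\ell(y_0-w),\qquad a_i(w)=-F_i'(w),\qquad b_i(w)=F_i''(w).$$
For a vector $\omega=(\omega_0,\omega_1,\dots)$ define
$$\Gamma_{ij}(\omega)=F_j(\omega_i)-F_j(\omega_0)-F_i(\omega_j)+F_i(\omega_0).$$
This is the defect in Kolmogorov's cycle criterion for reversibility (Kelly, 1979), for a Markov chain that moves from $y_i$ to $\omega_i+\eta$. The next lemma says that such a chain is nearly reversible only if $\omega$ is nearly constant. Squares of vectors are taken coordinatewise, and $\wedge$ is the exterior product.

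**Lemma 3 (Rigidity).** Let $q$ be non-exceptional. There are integers $m\le m'$ and bounded open intervals $I_0,\dots,I_{m'}$ such that the following hold uniformly over $y_i\in I_i$, over $w,w'\in[-B,B]$, and over $\omega\in[-B,B]^{m'+1}$.

(a) The vectors $a=(a_i(w))_{i=1}^m$ and $b=(b_i(w))_{i=1}^m$ satisfy $|a\wedge b\wedge a^2|\gtrsim1$.

(b) $\max_{i\le m}|F_i(w)-F_i(w')|\gtrsim|w-w'|$.

(c) $\max_{i\le m}|\omega_i-\omega_0|^2\lesssim\max_{i,j\le m'}|\Gamma_{ij}(\omega)|$.

*Proof.* Take $y_0=0$, and write $F_z,a_z,b_z$ for the functions attached to a point $z\in\mathbb R$.

*Parts (a) and (b).* By Lemma 1, for each $w$ the three functions $z\mapsto a_z(w),\,b_z(w),\,a_z(w)^2$ are linearly independent. Three points witness this at $w$ and near $w$. Compactness of $[-B,B]$ gives finitely many points for which (a) holds.

In particular $|a|\gtrsim1$, which gives (b) for small $|w-w'|$. Any $w\ne w'$ are separated by some $F_z$, since otherwise $q(\cdot-w)/q(\cdot-w')$ would be constant and $q$ would be periodic. By compactness, finitely many more points give (b). Call the points chosen so far $y_0,\dots,y_m$. Both properties persist under small perturbations of these points.

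*Part (c) near constants.* Let $t=(\omega_i-\omega_0)_{i=1}^m$ and $\Gamma=(\Gamma_{ij})_{i,j=1}^m$. Taylor expansion at $w=\omega_0$ gives
$$\Gamma=-t\wedge a+\tfrac12\,t^2\wedge b+O(|t|^3).$$
Suppose $|\Gamma|\le|t|^2$. Then $t=\kappa a+O(|t|^2)$, with $|\kappa|\asymp|t|$ when $t$ is small. Consequently
$$\Gamma\wedge a=\tfrac12\kappa^2\,a^2\wedge b\wedge a+O(|t|^3).$$
By (a), there is $\varepsilon_0>0$ such that
$$|\Gamma|\gtrsim|t|^2\quad\text{whenever }\max_i|t_i|\le\varepsilon_0. \tag{1}$$
This is again uniform under small perturbations of the points.

*Exact solutions.* Let $\omega:\mathbb R\to[-B,B]$ have zero defect at all pairs of points, that is,
$$F_z(\omega(x))-F_z(\omega(0))=F_x(\omega(z))-F_x(\omega(0))\qquad(x,z\in\mathbb R). \tag{2}$$
We claim that $\omega(y_i)=\omega(0)$ for $i\le m$. We may assume that $\omega$ is nonconstant. For some function $k$, equation (2) reads
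$$F_z(\omega(x))=\ell(x-\omega(z))-\ell(x-\omega(0))+k(z). \tag{3}$$
The right side is $C^3$ in $x$. Thus $\omega$ is continuous by (b), and is $C^1$ by (a) and the inverse function theorem. Its range $J$ is a nondegenerate interval.

Suppose $\omega(x)=\omega(x')$. By (3), $\ell(x-w)-\ell(x'-w)$ is constant in $w\in J$, so $\ell'(x-w)=\ell'(x'-w)$ on $J$. Differentiating (3) in $x$, with $z$ chosen so that $F_z'(\omega(x))\neq0$, gives $\omega'(x)=\omega'(x')$.

It follows that $\omega$ is monotone. Otherwise some level would be crossed with nonzero derivative and later be reached again, and at the first return the derivative would be zero or of the opposite sign.

For $u\in\mathbb R$ put $\omega^u(x)=\omega(u-\omega(x))$. By (3), the difference $F_z(\omega^u(x))-F_z(\omega^u(0))$ equals
$$\ell(u-\omega(x)-\omega(z))-\ell(u-\omega(x)-\omega(0))-\ell(u-\omega(0)-\omega(z))+\ell(u-2\omega(0)).$$
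This is symmetric in $x$ and $z$, so $\omega^u$ also solves (2).

By (1), the continuous function $u\mapsto\max_{i\le m}|\omega^u(y_i)-\omega^u(0)|$ takes no value in $(0,\varepsilon_0]$. It tends to zero as $u\to\infty$, because $\omega$ is monotone and bounded. Hence it vanishes identically, and each $\omega(y_i)-\omega(0)$ is a period of $\omega$. A nonconstant monotone function has no nonzero period, which proves the claim.

*Part (c) away from constants.* The space $[-B,B]^{\mathbb R}$ is compact in the product topology. By the claim, the closed conditions (2) are incompatible with the closed condition $\max_{i\le m}|\omega(y_i)-\omega(0)|\ge\varepsilon_0$. Finitely many of them are therefore already incompatible with it. Let $y_{m+1},\dots,y_{m'}$ be the new points they involve.

Then $\max_{i,j\le m'}|\Gamma_{ij}|$ has a positive minimum on the compact set of vectors with $\max_{i\le m}|\omega_i-\omega_0|\ge\varepsilon_0$. This persists when the points vary in small intervals $I_i$. Together with (1), it gives (c). ∎

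#### Proof of Theorem 1

Put $\delta=\sqrt{\Delta(g)}$, which we may assume finite. Let $\bar w=\mathbb Ef(X)$, $Z=f-\bar w$, $M_k=\mathbb E|Z(X)|^k$ and $v=M_2$. We must show $M_4\lesssim\delta^2$. The argument uses $q$ only on the bounded set $\bigcup_i(I_i+[-B,B])$, which accounts for the last assertion of the theorem.

**Step 0: approximate translations.** The density $r(y)=\mathbb E\,q(y-f(X))$ of $Y$ is bounded above and below on each $I_i$. Let $s_y=p_X\,q(y-f)/r(y)$ be the density of $X$ given $Y=y$, and let $s$ be the density of $X-g(Y)$. Since KL dominates the squared Hellinger distance,
$$\int r(y)\,\big\|\sqrt{s_y}(\cdot+g(y))-\sqrt s\,\big\|^2_{L^2(dx)}\,dy\le\delta^2. \tag{4}$$
Choose $y_i\in I_i$ at which the norm is $O(\delta)$.

Let $V=\sqrt{s_{y_0}}$ and $\mu=V^2dx$, and write $\|\cdot\|_p$ for the norm of $L^p(\mu)$. The ratio $d\mu/dP_X$ is bounded above and below. Define commuting translations by
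$$U_i\varphi(x)=\varphi^{(i)}(x)=\varphi\big(x-g(y_i)+g(y_0)\big).$$
We have $\sqrt{s_{y_i}}=L_iV$, where
$$L_i=\big(r(y_0)/r(y_i)\big)^{1/2}e^{F_i(f)/2}\asymp1 .$$
The triangle inequality gives
$$U_iV=L_iV+e_i,\qquad\|e_i\|_{L^2(dx)}\lesssim\delta. \tag{5}$$
Since $\int\varphi\,d\mu=\int\varphi^{(i)}(U_iV)^2dx$, every $\varphi$ with $|\varphi|\lesssim1$ satisfies
$$\int\varphi\,d\mu=\int\varphi^{(i)}L_i^2\,d\mu+O\big(\delta\|\varphi^{(i)}\|_2+\delta^2\big). \tag{6}$$

**Step 1: commutativity makes $f$ nearly invariant.** By (5), $U_iU_jV=L_j^{(i)}L_iV+O(\delta)$ in $L^2(dx)$. Exchanging $i$ and $j$ gives
$$\big\|L_j^{(i)}L_i-L_i^{(j)}L_j\big\|_2\lesssim\delta .$$
At a point $x$, the ratio of these two products is $e^{\Gamma_{ij}(\omega)/2}$, where $\omega_k=f^{(k)}(x)$. Hence $\|\Gamma_{ij}(\omega)\|_2\lesssim\delta$. By Lemma 3(c), the bounded function $D=\max_{i\le m}|f^{(i)}-f|$ satisfies
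$$\int D^4\,d\mu\lesssim\delta^2. \tag{7}$$
The same bound follows for any fixed higher power of $D$. From now on, indices range over $1,\dots,m$.

**Step 2: an eighth-moment bound.** Put $G_i=L_i-1$, so that $|G_i^{(i)}-G_i|\lesssim D$. Lemma 3(b) gives $|f(x)-f(x')|\lesssim\sum_i(|G_i(x)|+|G_i(x')|)$. Integrating over two independent copies of $X$ yields
$$M_k\lesssim\sum_i\|G_i\|_k^k\qquad(k=4,8). \tag{8}$$
Fix $i$, let $A=\|G_i\|_8^8$, and apply (6) to $\varphi=G_i^7$. Since $G_i^7(L_i^2-1)\ge G_i^8$, Hölder's inequality and (7) give
$$A\lesssim\int(G_i^6D+D^7)\,d\mu+\delta(A+\delta^2)^{1/2}+\delta^2\lesssim A^{3/4}\delta^{1/2}+\delta A^{1/2}+\delta^2 .$$
Thus $A\lesssim\delta^2$, and so $M_8\lesssim\delta^2$. Set
$$\varepsilon=\delta+M_4^{1/4}\delta^{1/2}.$$
Then
$$v^{3/2}\le M_3\le M_6^{1/2}\le(M_4M_8)^{1/4}\lesssim\varepsilon. \tag{9}$$

**Step 3: unitarity gives a second-order equation.** Evaluate $a_i,b_i$ at $\bar w$. Put $\sigma_0=\ell'(y_0-\bar w)$ and $\beta_i=b_i/4+a_i^2/8$. At $y=y_0$ and $y=y_i$, Taylor's theorem gives
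$$r(y)/q(y-\bar w)=1+\tfrac v2\big(\ell''+(\ell')^2\big)(y-\bar w)+O(M_3).$$
Therefore
$$L_i=\Big(1-\tfrac v4(b_i+a_i^2+2\sigma_0a_i)+O(M_3)\Big)\Big(1-\tfrac12a_iZ+\beta_iZ^2+O(|Z|^3)\Big).$$
With $Z_1=-(Z+\sigma_0v)/2$ and $Z_2=Z^2-v$, this becomes
$$G_i=a_iZ_1+\beta_iZ_2-\tfrac18a_i^2v+O(|Z|^3+M_3). \tag{10}$$
By (9), the remainder has $L^2(\mu)$ norm $O(\varepsilon)$. Also $|G_i|\lesssim|Z|+v$. Using (5), (7) and (9), we obtain
$$\begin{aligned}\|(U_i-1)(Z_2V)\|_{L^2(dx)}&\lesssim\delta+\|Z\|_4\|D\|_4+\|D\|_4^2+\|Z_2G_i\|_2\lesssim\varepsilon,\\ v\,\|(U_i-1)V\|_{L^2(dx)}&\lesssim v(\delta+\sqrt v)\lesssim\varepsilon.\end{aligned} \tag{11}$$

Now take the unitary Fourier transform. The operator $U_i-1$ becomes multiplication by a function $\theta_i$ with $|1+\theta_i|=1$, so
$$|\theta_i|^2=-2\operatorname{Re}\theta_i .$$
Let $\nu$ be the probability measure with density $|\widehat V|^2$, and put $z_k=\widehat{Z_kV}/\widehat V$, which is defined $\nu$-almost everywhere. Write $O_\nu(\varepsilon)$ for a function of $L^2(\nu)$ norm $O(\varepsilon)$. Then (5), (10) and (11) give
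$$\theta_i=a_iz_1+\beta_iz_2-\tfrac18a_i^2v+O_\nu(\varepsilon),\qquad |\theta_i|\,(|z_2|+v)=O_\nu(\varepsilon). \tag{12}$$

By Lemma 3(a), there is a bounded real vector $\lambda$ with $\lambda\cdot a=\lambda\cdot\beta=0$ and $\lambda\cdot a^2=1$. Taking real parts in (12) gives
$$\sum_i\lambda_i|\theta_i|^2=\tfrac v4+O_\nu(\varepsilon).$$
Next, $z_1$ cancels from $a_k\theta_i-a_i\theta_k$. Hence (12) and $|\theta_i|\le2$ give
$$\big|a_k^2|\theta_i|^2-a_i^2|\theta_k|^2\big|\lesssim(|\theta_i|+|\theta_k|)\,|a_k\theta_i-a_i\theta_k|=O_\nu(\varepsilon).$$
Multiply the difference on the left by $\lambda_i$ and sum over $i$. For every $k$, this gives $|\theta_k|^2=\kappa_k+O_\nu(\varepsilon)$, where $\kappa_k=a_k^2v/4\ge0$. Since $|\theta_k|^2$ is the multiplier of $2-U_k-U_k^{-1}$, we conclude that
$$\big\|U_k^2V-(2-\kappa_k)U_kV+V\big\|_{L^2(dx)}\lesssim\varepsilon. \tag{13}$$

**Step 4: positivity.** By (13), the nonnegative function $V$ is almost concave along each translation. We show that it is then almost invariant. The computation is a discrete analogue of the inequality $\int(V')^4/V^2\lesssim\int(V'')^2$ (Lions and Villani, 1995).

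Fix $k$, and write $L=L_k$ and $G=G_k$. By (5) and (13),
$$\big\|L^{(k)}L-(2-\kappa_k)L+1\big\|_2\lesssim\varepsilon .$$
Divide by $L$ and use $\kappa_k\ge0$. This gives $G^{(k)}\le G/L+R$ for a bounded $R\ge0$ with $\|R\|_2\lesssim\varepsilon$. Cubing,
$$(G^{(k)})^3L^2\le G^3/L+C(G^2R+R^2).$$
Apply (6) to $\varphi=G^3$, noting that $\|(G^{(k)})^3\|_2\lesssim\|G\|_4^2+\delta$ by (7). Since $G^3-G^3/L=G^4/L$, we get
$$\|G\|_4^4\lesssim\int\frac{G^4}{L}\,d\mu\lesssim\varepsilon\|G\|_4^2+\varepsilon^2 .$$
So $\|G_k\|_4^4\lesssim\varepsilon^2$ for every $k$. By (8), $M_4\lesssim\delta^2+\delta M_4^{1/2}$, and hence $M_4\lesssim\delta^2$. ∎

We now pass to networks, using conditioning in the spirit of Peters et al. (2014). Let $X_k=f_k(X_{\mathrm{pa}(k)})+\eta_k$ on a directed acyclic graph, with $|f_k|\le B$. Assume the noises are independent and that Theorem 1 holds for each with a common constant $c$. Define the strength of an edge $j\to k$ by
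$$v_{jk}=\mathbb E\operatorname{Var}\big(f_k(X_{\mathrm{pa}(k)})\mid\text{the non-descendants of }k\text{ other than }j\text{ and }k\big).$$

**Corollary 1 (Networks).** Take any ordering in which some variable precedes one of its parents. Let $R_j$ be $X_j$ minus any measurable function of its predecessors. If the entropies are finite, then
$$\sum_jH(R_j)-\sum_jH(\eta_j)\ \ge\ c\,\min_{j\to k}v_{jk}^2 .$$

*Proof.* By the chain rule, the left side is $\sum_jI(R_j;\text{predecessors of }j)$. Label the variables in a true causal order. In the given ordering, let $j$ be the last variable preceded by one of its children, and let $\mathcal A$ consist of $j$ and its predecessors. Then $\mathcal A$ contains the parents of all its members.

Let $k$ be the child of $j$ in $\mathcal A$ with the largest label. Put $\mathcal N=\{i\in\mathcal A:i<k,\ i\ne j\}$ and $E=(\eta_i)_{i\in\mathcal A,\,i>k}$. No $i>k$ in $\mathcal A$ is a child of $j$, so the predecessors of $j$ carry the same information as $(X_{\mathcal N},X_k,E)$.

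The vector $E$ is independent of $(X_{\mathcal N},X_j,X_k)$. Given $(X_{\mathcal N},E)$, the pair $(X_j,X_k)$ satisfies Assumption 1. Hence the $j$-th term is at least
$$I(R_j;X_k\mid X_{\mathcal N},E)\ge c\,\mathbb E\big[\operatorname{Var}(f_k\mid X_{\mathcal N})^2\big]\ge c\,v_{jk}^2.\qquad∎$$

### 5.2 The Worst-Case Gap

Fix $q$ and $B$. Let $\Delta^*(v)$ be the infimum of $\Delta(g)$ over all $g$ and all models satisfying Assumption 1 with $\operatorname{Var}f(X)\ge v$. Put $\bar\ell_\varrho(t)=\sup_{|w|\le\varrho}(|\ell'|+|\ell''|)(t+w)$.

**Assumption 2 (Moments).** The noise has mean zero and finite variance, $q'$ is bounded, and $\mathbb E\,\bar\ell_1(\eta)^4<\infty$.

The examples in Section 4 satisfy this assumption. So do the exceptional families after centering, which does not change $\Delta^*$.

**Theorem 2 (Trichotomy).** For all sufficiently small $v>0$:

(i) if $q$ is non-exceptional and satisfies Assumption 2, then $\Delta^*(v)\asymp v^2$;

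(ii) if $q$ is Gaussian or log-gamma, then $e^{-C/v}\le\Delta^*(v)\le e^{-c/v}$;

(iii) if $q$ is logit-beta, then $\Delta^*(v)=0$.

Reversible models with logit-beta noise are already known (Zhang and Hyvärinen, 2009). We include (iii) to complete the classification.

**Definition 2.** Let $\mathcal P(v)$ be the set of laws of models satisfying Assumption 1 with $d=1$, $\mathbb EX^2\le K$, both $p_X$ and $f$ $K$-Lipschitz, and $\operatorname{Var}f(X)\ge v$. Here $K$ is fixed and sufficiently large in terms of $q$. A superscript $\top$ denotes exchange of the two coordinates.

Any cause and mechanism allowed by Assumption 2 of Kpotufe et al. (2014) meets these conditions for some $B$ and $K$. The following lemma is proved in Appendix A.

**Lemma 4 (Nearly symmetric models).** Under Assumption 2, for small $v$ there is $P\in\mathcal P(v)$ with $\mathrm{KL}(P\|P^\top)\lesssim v^2$. If $q$ is Gaussian or log-gamma, there is one with $\mathrm{TV}(P,P^\top)\le e^{-c/\sqrt v}$. If $q$ is logit-beta, there is one with $P=P^\top$.

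#### Proof of Theorem 2

The law $P^\top$ is a backward model, so $\inf_g\Delta(g)\le\mathrm{KL}(P\|P^\top)$. Theorem 1 and Lemma 4 therefore give (i) and (iii).

In case (ii) we can write
$$q(y-w)=k_1(y)\,k_2(w)\,e^{\vartheta(y)T(w)},$$
where $\vartheta$ and $T$ are smooth with nonvanishing derivatives and $T(0)=0$. In the standard forms, $(\vartheta,T)$ is $(y,w)$ or $(e^y,1-e^{-w})$.

*Upper bound.* Take $J=[-\varrho,\varrho]\subset T([-B,B])$ and a small $\sigma>0$. Let $f=T^{-1}$ on $J$ and $p_X\propto\mathbf 1_J\,e^{-x^2/2\sigma^2}/k_2(f(x))$. Then $\operatorname{Var}f(X)\asymp\sigma^2$. Given $Y=y$, the cause has law $N(g(y),\sigma^2)$ conditioned on $J$, where $g=\sigma^2\vartheta$. Comparing the conditional law of the residual with $N(0,\sigma^2)$ gives
$$\Delta(g)\le\mathbb E\big[-\log N(g(Y),\sigma^2)(J)\big].$$
The integrand is $O(e^{-\varrho^2/8\sigma^2})$ when $|g(Y)|\le\varrho/2$, and is always $O(\sigma^{-2}+\vartheta(Y)^2)$. The variable $\vartheta(Y)$ has exponential tails, uniformly in $\sigma$. Hence $\Delta(g)\le e^{-c/\sigma^2}$.

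*Lower bound.* Fix a small constant $u>0$. Averaging (4) over triples that are equally spaced in $\vartheta$, we find $y_0,y_\pm$ with $\vartheta(y_\pm)=\vartheta(y_0)\pm u$ for which (5) holds. Now $L_\pm^2=e^{\pm uT(f)}/\int e^{\pm uT(f)}d\mu$. Hence $e^{-A}\le L_\pm\le e^A$ for a constant $A\geq1$, and $L_+L_-=e^{-\kappa}$ is constant, with
$$e^{2\kappa}=\iint\cosh\big(uT(f(x))-uT(f(x'))\big)\,d\mu(x)\,d\mu(x').$$
In particular $v\lesssim\kappa\lesssim1$.

Let $S=U_+U_-^{-1}$. For $j\in\mathbb Z$ put $V_j=S^jV$ and $V_{j+1/2}=U_+V_j$. Then $V_{j-1/2}=U_-V_j$, and (5) gives
$$V_{j\pm1/2}=(S^jL_\pm)V_j+S^je_\pm. \tag{14}$$
With $R=1+A/\kappa$, define the pointwise minimum
$$\Phi_t=\min\big\{V_j\,e^{\kappa(j+t)^2}:\ j\in\mathbb Z,\ |j+t|\le R\big\}.$$
The same minimum over $j\in\mathbb Z+\frac12$ equals $U_+\Phi_{t+1/2}$. Also $\Phi_1=S^{-1}\Phi_0$ and $0\le\Phi_0\le V$.

Suppose first that the errors in (14) vanish. Then $V_{j+1}$ and $V_j$ agree up to a factor $e^{\pm2A}$. By the choice of $R$, dropping the restriction $|j+t|\le R$ changes neither minimum. For integer $j$ we have $V_{j+1/2}V_{j-1/2}=e^{-\kappa}V_j^2$. So the weighted term at $j$ is $e^{\kappa/4}$ times the geometric mean of the weighted terms at $j\pm\frac12$. This proves, with $E=0$,
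$$\Phi_t+E\ge e^{\kappa/4}\,U_+\Phi_{t+1/2}\quad(t=0,\tfrac12),\qquad\Phi_0+E\ge e^{-2AR}V. \tag{15}$$

In general, compare $(V_j)$ with the sequence that starts from $V_0$ and solves (14) without errors. For $|j|\le R+1$ the two differ by at most
$$e^{CR}\sum_{|i|\le R+2}\big(|S^ie_+|+|S^ie_-|\big).$$
The weights are at most $e^{\kappa R^2}\le e^{C/\kappa}$. Hence (15) holds with some $E\ge0$ satisfying $\|E\|\le e^{C/\kappa}\delta$, where norms are now in $L^2(dx)$.

Take norms in (15) and use $\|\Phi_1\|=\|\Phi_0\|$. This gives
$$(e^{\kappa/2}-1)\|\Phi_0\|\lesssim\|E\|,\qquad\|\Phi_0\|+\|E\|\ge e^{-2AR}.$$
Thus $\|E\|\gtrsim\kappa e^{-2AR}$. Enlarging $C$ as needed, $\Delta(g)=\delta^2\ge e^{-C/v}$. ∎

### 5.3 Finite-Sample Rates

**Theorem 3 (Rate for entropy-based inference).** Let $q$ be non-exceptional, with mean zero, finite variance and bounded derivative. For every $v>0$ and $P\in\mathcal P(v)$, the procedure of Section 3.2 fails to decide $X\to Y$ with probability at most
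$$C\,(n^{-1/6}+\tau_n)/v^2 .$$

The procedure uses neither $q$ nor $v$, and nothing is assumed about the accuracy of $g_n$.

For a real variable $W$, let $W^h$ be obtained by redrawing $W$ uniformly within its bin. By Jensen's inequality, $H(W^h)\ge H(W)$. The following estimates are proved in Appendix B.

**Lemma 5 (Estimation errors).** Let $\mathbb EW^2\lesssim1$.

(a) $\mathbb E|H_n(W)-H(W^h)|\lesssim n^{-1/3}$.

(b) Under the hypotheses of Theorem 3, $\mathbb E|f_n(X)-f(X)|\lesssim n^{-1/3}$.

(c) Suppose $W$ has an $O(1)$-Lipschitz density, $W'$ has a density, and $|W'-W|\le D\lesssim1$ with $D$ independent of $W$. Then $H(W')\le H(W)+C\sqrt{\mathbb ED}$.

#### Proof of Theorem 3

Condition on the first half of the sample. Binning can only increase the two anticausal entropies. For the causal ones, apply Lemma 5(c) with $(W,D)=(X,h)$ and with $(W,D)=(\eta,\,|f_n(X)-f(X)|+h)$.

Together with Lemma 2 and Lemma 5(a,b), this shows that the estimated anticausal score exceeds the estimated causal score by at least $\Delta(g_n)-\xi$, where $\xi\ge0$ and $\mathbb E\xi\lesssim n^{-1/6}$. Theorem 1 gives $\Delta(g_n)\ge cv^2$. A failure thus requires $\xi+\tau_n>cv^2$, and Markov's inequality finishes the proof. ∎

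Finally we determine the optimal sample size. Let $N(v,\zeta)$ be the least sample size at which some procedure, which may depend on $q,B,K$, distinguishes $\mathcal P(v)$ from $\mathcal P(v)^\top$ with worst-case error at most $\zeta$.

**Theorem 4 (Optimal sample size).** Suppose Assumption 2 holds, $v$ is small and $0<\zeta\le1/8$. If $q$ is non-exceptional, then
$$N(v,\zeta)\asymp v^{-2}\log(1/\zeta).$$
If $q$ is Gaussian or log-gamma, then $N(v,\zeta)\ge e^{c/\sqrt v}$. If $q$ is logit-beta, then $N(v,\zeta)=\infty$.

The upper bound uses the distance
$$\mathsf d(P,Q)=\sup_{\varphi,\psi}\big|\mathbb E_P\,\varphi(X)\psi(Y)-\mathbb E_Q\,\varphi(X)\psi(Y)\big|,$$
where $\varphi$ and $\psi$ range over the 1-Lipschitz functions bounded by 1. The next lemma is proved in Appendix B.

**Lemma 6 (Separation).** If $q$ is non-exceptional and satisfies Assumption 2, then $\mathsf d(P,Q)\ge cv$ for all $P\in\mathcal P(v)$ and $Q\in\mathcal P(0)^\top$.

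#### Proof of Theorem 4

*Lower bounds.* The two error probabilities of any test of $P^n$ against $Q^n$ sum to at least $\frac12e^{-n\mathrm{KL}(P\|Q)}$, and to at least $1-n\,\mathrm{TV}(P,Q)$ (Tsybakov, 2009, Chapter 2). Apply these bounds to the laws in Lemma 4, with $Q=P^\top$.

*Upper bound.* Let $P_n$ be the empirical law, and select whichever of $\mathcal P(0)$ and $\mathcal P(0)^\top$ is closer to $P_n$ in $\mathsf d$. By Lemma 6, this is correct when $\mathsf d(P_n,P)<cv/2$.

Write $4\varphi\psi=(\varphi+\psi)^2-(\varphi-\psi)^2$. Symmetrization and contraction (Ledoux and Talagrand, 1991) then bound $n\,\mathbb E\,\mathsf d(P_n,P)$ by a constant times the expected Rademacher suprema of the bounded Lipschitz class in each coordinate.

On $[j,j+1)$ we have $\varphi(x)=\varphi(j)+\int_j^{j+1}\varphi'(t)\mathbf 1_{\{t<x\}}dt$. So an interval containing $n_j$ points contributes at most $2\sqrt{n_j}$. Bounded second moments and Cauchy–Schwarz give $\sum_j\mathbb E\sqrt{n_j}\lesssim\sqrt n$. By the bounded differences inequality,
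$$\mathbb P\big(\mathsf d(P_n,P)>Cn^{-1/2}+t\big)\le e^{-nt^2/2}.$$
Taking $t=cv/4$ proves the claim. ∎

## 6 Final Remarks

For bounded mechanisms and smooth positive noise outside three families, the strength of an effect controls the evidence for its direction polynomially. No regularity of the anticausal regression is needed, and the order of the bound does not depend on the tails of the noise.

Several questions remain. The constant in Theorem 1 comes from a compactness argument and is not explicit. The cause may be a vector, but the effect is scalar. The rate in Theorem 3 is slower than that of Theorem 4, whose test uses the noise density and is not claimed to be computationally efficient. We do not know whether an entropy-based procedure attains the order $v^{-2}$ with unknown noise.

## Appendix A. Omitted Proofs: Section 5.2

**Proof of Lemma 4.** *General noise.* Let $X\sim q$. We take $f$ to be a truncation of $\rho\ell'$, for small $\rho>0$. Put $B_0=\min(B,\frac12)$. Let $f_\pm$ be the largest $\frac12$-Lipschitz function below $\min\{B_0,(\rho\ell')_\pm\}$, and set $f=f_+-f_-$.

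Then $f$ is 1-Lipschitz and $|f|\le\min(B_0,\rho|\ell'|)$. Moreover $f=\rho\ell'$ wherever $\rho\bar\ell_{1/2}\le B_0/2$. Hence
$$|f-\rho\ell'|\lesssim\rho^2\bar\ell_{1/2}^{\,2},\qquad\operatorname{Var}f(X)\asymp\rho^2 .$$
The log-likelihood ratio of $P$ to $P^\top$ is
$$\Lambda=\big[\ell(y-f(x))-\ell(y)\big]-\big[\ell(x-f(y))-\ell(x)\big].$$
The first bracket is $-\rho\ell'(x)\ell'(y)+O\big(\rho^2\bar\ell_{1/2}(x)^2\bar\ell_{1/2}(y)\big)$. The second is its mirror image, so the leading terms cancel. Under $P$ we have $\bar\ell_{1/2}(Y)\le\bar\ell_1(\eta)$, with $\eta$ independent of $X$. Assumption 2 then gives $\mathbb E_P\Lambda^2\lesssim\rho^4$.

The densities $p,p^\top$ satisfy $|p-p^\top|\le(p+p^\top)|\Lambda|$. By symmetry,
$$2\,\mathrm{KL}(P\|P^\top)=\int(p-p^\top)\Lambda\le2\,\mathbb E_P\Lambda^2\lesssim\rho^4 .$$
Choose $\rho=C\sqrt v$.

*Exceptional noise.* Applying one affine map to both coordinates, we may use the standard forms. For $0<\gamma\le\frac12$, consider the following symmetric densities, which are classical conditionally specified models (Arnold et al., 1999). Each satisfies $Y=\omega(X)+\eta$ with independent noise $\eta\sim q$.

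| Noise | Joint density, up to a constant | $\omega(x)$ |
|---|---|---|
| Gaussian | $\exp(-x^2/2-y^2/2+\gamma xy)$ | $\gamma x$ |
| log-gamma | $\exp(\alpha(x+y)-e^x-e^y-\gamma e^{x+y})$ | $-\log(1+\gamma e^x)$ |
| logit-beta | $e^{\alpha(x+y)}\big(1+e^x+e^y+(1+\gamma)e^{x+y}\big)^{-\alpha-\alpha'}$ | $-\log\big(1+\frac{\gamma e^x}{1+e^x}\big)$ |

The law of $X$ is $N(0,1/(1-\gamma^2))$ in the first row, and has density proportional to $qe^{\alpha\omega}$ in the others. Its second moment and the Lipschitz constant of its density are bounded uniformly in $\gamma$. Each $\omega$ is 1-Lipschitz.

Let $f$ be $\omega$ clipped to $[-B,B]$. As $\gamma\to0$, the function $f/\gamma$ has a nonconstant pointwise limit, so $\operatorname{Var}f(X)\gtrsim\gamma^2$ by Fatou's lemma. Clipping changes the joint law by at most $\mathbb P(|\omega(X)|>B)$ in total variation. For small $\gamma$, this is at most $e^{-c/\gamma}$ in the first two rows and is zero in the third. Choose $\gamma=C\sqrt v$. ∎

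## Appendix B. Omitted Proofs: Section 5.3

**Proof of Lemma 5.** Let $p_j$ be the bin probabilities of $W$. Cauchy–Schwarz with weights $(1+|j|h)^2$ gives $\sum_j\sqrt{p_j}\lesssim h^{-1/2}$. Hence $\sum_j\sqrt{p_j/n}\lesssim n^{-1/3}$.

(a) We have
$$H_n(W)-H(W^h)=-\mathrm{KL}(\hat p\|p)-\sum_j(\hat p_j-p_j)\log p_j .$$
Jensen's inequality for the size-biased binomial law gives
$$\mathbb E\,\mathrm{KL}(\hat p\|p)\le\sum_jp_j\log\Big(1+\frac1{np_j}\Big)\le\sum_j\sqrt{p_j/n}.$$
The second term is centered, with variance at most $\frac1n\sum_jp_j\log^2p_j\lesssim\frac1n\sum_j\sqrt{p_j}$.

(b) Take $W=X$. In a bin with $n_j$ observations, the mean absolute error is $O(h+(n_j+1)^{-1/2})$. Since $\mathbb E(n_j+1)^{-1}\le1/(np_j)$, the total is $O\big(h+\sum_j\sqrt{p_j/n}\big)$.

(c) We compare with a density of controlled logarithmic derivative, in the spirit of Polyanskiy and Wu (2016). Let $k$ be the Cauchy density, $\lambda=\sqrt{\mathbb ED}$ and $p_\lambda=(p_W+\lambda k)/(1+\lambda)$. Then $|(\log p_\lambda)'(t)|\lesssim(1+t^2)/\lambda$. By independence of $D$ and $W$,
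$$H(W')\le-\mathbb E\log p_\lambda(W')\le-\mathbb E\log p_\lambda(W)+\frac{C\,\mathbb ED}{\lambda}\le H(W)+(1+C)\lambda.\qquad∎$$

**Proof of Lemma 6.** Suppose the lemma fails. Then there are sequences $P\in\mathcal P(0)$ and $Q\in\mathcal P(0)^\top$, with mechanisms $f$ and $g$, such that $\mathsf d(P,Q)=o(v)$, where $v$ is the larger of $\operatorname{Var}_Pf(X)$ and $\operatorname{Var}_Qg(Y)$. We suppress the sequence index. By symmetry, assume $v=\operatorname{Var}_Pf(X)$.

If $v\not\to0$, tightness and the Arzelà–Ascoli theorem give a common subsequential limit of $P$ and $Q$. This limit is an additive noise model in both directions with $\operatorname{Var}f(X)>0$, contradicting Theorem 1. So $v\to0$.

Translate the coordinates so that $\mathbb E_Pf(X)=\mathbb E_Qg(Y)=0$. Now $|f|,|g|\le2B$. Inner products and norms below are those of $L^2(q)$. Put $S_1=-q'/q$, $S_2=q''/q$ and $\tilde\varphi(w)=\mathbb E\varphi(w+\eta)$. For bounded Lipschitz $\varphi$,
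$$\tilde\varphi'(0)=\langle\varphi,S_1\rangle,\qquad\tilde\varphi''(0)=\langle\varphi,S_2\rangle .$$
Both $\tilde\varphi''$ and $\tilde\varphi'''$ are bounded, because $q''$ is integrable. Test functions may vary along the sequence, provided they remain uniformly bounded and Lipschitz.

*Reduction to $L^2(q)$.* Since $\mathbb E_Q\varphi(X)=\mathbb E_Q\tilde\varphi(g(Y))$,
$$\mathbb E_P\varphi(X)=\langle\varphi,1\rangle+O\Big(v\sup_{|w|\le2B}|\tilde\varphi''(w)|\Big)+o(v).$$
The total error is $O(v)$, and is $o(v)$ if $\varphi\to0$ locally uniformly. The same holds for $\mathbb E_Q\psi(Y)$.

Taking $\varphi=f^2$ and $\psi=g^2$ shows that $\|f\|^2$ and $\|g\|^2$ are $O(v)$. Being uniformly Lipschitz, $f$ and $g$ therefore tend to zero locally uniformly. The sharper error bound now gives
$$\|f\|^2=v+o(v),\qquad\|g\|^2\le v+o(v),\qquad|\langle f,1\rangle|+|\langle g,1\rangle|=o(v).$$
For $\varphi,\psi$ orthogonal to $1$, it also applies to $\varphi\cdot(\tilde\psi\circ f)$ and to $\psi\cdot(\tilde\varphi\circ g)$. Comparing $\mathbb E\,\varphi(X)\psi(Y)$ under $P$ and $Q$ yields
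$$\langle\varphi,\tilde\psi\circ f\rangle=\langle\tilde\varphi\circ g,\psi\rangle+o(v). \tag{16}$$

*First order.* Along a subsequence, $f/\sqrt v$ and $g/\sqrt v$ converge weakly to centered functions $f_*$ and $g_*$. Dividing (16) by $\sqrt v$, with $\varphi,\psi$ fixed, gives $f_*\otimes S_1=S_1\otimes g_*$. Hence $f_*=g_*=\lambda S_1$ for some real $\lambda$.

*Strong convergence.* Fix $\epsilon>0$. Let $\psi$ be the identity function, clipped and then centered. Choose the clipping level so large that $1-\epsilon\le\tilde\psi'\le1$ on $[-2B,2B]$. Take $\varphi=f-\langle f,1\rangle$.

The left side of (16) is at least $(1-\epsilon)v+o(v)$. Since $\tilde\varphi''\to0$ uniformly on $[-2B,2B]$, the right side is
$$\langle f,S_1\rangle\langle g,\psi\rangle+o(v)=v\lambda^2\|S_1\|^2\,\tilde\psi'(0)+o(v).$$
As $\epsilon$ is arbitrary, $\|\lambda S_1\|\ge1$. Therefore $\lambda\ne0$, and both weak limits are strong limits. In particular $\langle|f|^3+|g|^3,1\rangle=o(v)$.

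*Second order.* Fix $\varphi,\psi$ orthogonal to $1$ and $S_1$. Expand (16) to second order, divide by $v\lambda^2/2$ and pass to the limit:
$$\langle\varphi,S_1^2\rangle\langle\psi,S_2\rangle=\langle\varphi,S_2\rangle\langle\psi,S_1^2\rangle .$$
By Lemma 1, the functions $1,S_1,S_2,S_1^2$ are linearly independent. So we can choose $\varphi$ and $\psi$ with $\langle\varphi,S_1^2\rangle=\langle\psi,S_2\rangle=1$ and $\langle\varphi,S_2\rangle=0$. This is a contradiction. ∎
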